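# The Exact Logarithmic Rate of an Anchored Algorithm with Variable Step Sizes for Quadratic Minimization and Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anchored algorithm for equilibrium and fixed point problems with a common solution is studied. The relaxation is constant, the anchor weights have order $n^{-\nu}$ with $0<\nu\le1$, and the step sizes vary freely in an interval. For unconstrained convex quadratic minimization and an arbitrary nonexpansive mapping, the worst-case residual of the $n$th iterate is shown to have the exact order $(\log n)^{-\beta}$, with $\beta$ explicit. For general convex minimization, a logarithmic upper bound with an unspecified exponent is obtained.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F(S)$ is the fixed point set of a nonexpansive mapping $S:C\to C$. Given $\Phi:C\to H$ and $\Theta:C\times C\to\mathbb R$, we write EP for the set of all $z\in C$ with
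$$\Theta(z,x)+\langle\Phi z,x-z\rangle\ge0,\quad\forall x\in C.\tag{1}$$
As in [1–5], the bifunction is required to have four properties:

(C1) $\Theta(x,x)=0$;

(C2) $\Theta(x,y)+\Theta(y,x)\le0$;

(C3) $\limsup_{t\downarrow0}\Theta(tw+(1-t)x,y)\le\Theta(x,y)$;

(C4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

The resolvent $T_\rho x$ is the point $y\in C$ with $\rho\Theta(y,v)+\langle v-y,y-x\rangle\ge0$ for all $v\in C$. Our starting point is a theorem of Guo, Kang, and Kwun.

**Theorem 1** (see [1, Theorem 10]). *Suppose that $\Phi$ is $\alpha$-inverse-strongly monotone and $F(S)\cap EP\neq\emptyset$. Starting from $x_0\in C$, put*
$$x_{n+1}=\varpi_nx_n+(1-\varpi_n)ST_{\rho_n}\big[(1-\varsigma_n)x_n+\varsigma_nu_n-\rho_n\Phi x_n\big].\tag{2}$$
*Assume that $\varsigma_n\in(0,1)$, $\varsigma_n\to0$, $\sum\varsigma_n=\infty$, and $u_n\to u$. Assume also that $\varpi_n$ and $\rho_n/(1-\varsigma_n)$ stay in compact subsets of $(0,1)$ and $(0,2\alpha)$, respectively, and that $\rho_{n+1}-\rho_n\to0$. Then $x_n\to P_{F(S)\cap EP}(u)$ in norm.*

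For Halpern's iteration with one mapping, the residual is $O(1/n)$ uniformly in the data [6, 7]. Leuştean and Pinto treated two mappings.

**Theorem 2** (see [8, Proposition 3.9]). *Suppose that the nonexpansive mappings $T,U:C\to C$ have a common fixed point within distance $1$ of $x_0,u\in C$. For $\varpi\in(0,1)$ put*
$$y_n=\tfrac{n}{n+2}Tx_n+\tfrac{2}{n+2}u,\qquad x_{n+1}=\varpi y_n+(1-\varpi)Uy_n.$$
*Then $\|x_n-Tx_n\|+\|x_n-Ux_n\|\le Kn^{-1/2}$, where $K$ depends only on $\varpi$.*

*Remark 3.* The mappings in Theorem 2 do not change with $n$. Cheval [9] obtained rates for an anchored forward-backward method whose step sizes have summable increments. Chuang et al. [5] need no condition on the increments, but their theorem gives no rate. We know of no earlier last-iterate rate for (2) with step sizes that are only confined to an interval.

We ask how far Theorem 1 can be strengthened to a rate when (1) is a convex minimization problem. For the parameters specified in Section 2, a uniform rate exists with no condition on $\rho_{n+1}-\rho_n$. It is only a power of $\log n$, however short the interval $[a,b]$ of step sizes is. For unconstrained quadratic objectives the exact worst-case order is $(\log n)^{-\beta}$, where
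$$\kappa=\frac{b(2\alpha-a)}{a(2\alpha-b)},\qquad\eta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\beta=\log_2\frac1\eta.\tag{3}$$
For instance, $[a,b]=[\alpha/2,3\alpha/2]$ gives $1/\log n$. The order cannot be improved even for individual runs that satisfy every hypothesis of Theorem 1.

Several tools are borrowed. The change of variables in Conclusion 1 is the scattering transformation of network theory [10]. The upper bounds use a form of Widman's hole filling [11], and they compare the iterate with earlier iterates, as in [12]. The lower bound uses the Golay–Rudin–Shapiro polynomials [13, 14] and their realization as a pulse compressor [15].

## 2. Preliminaries

We fix $\alpha>0$ and make three standing assumptions:

(A1) $\varpi_k=\varpi\in(0,1)$, and we write $\lambda=1-\varpi$;

(A2) $\varsigma_k\in(0,1)$ and, for some $\nu\in(0,1]$, the numbers $(k+1)^\nu\varsigma_k$ lie between two positive constants;

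(A3) $\rho_k\in[a,b]$, where $0<a<b<2\alpha(1-\sup_k\varsigma_k)$.

These imply all conditions of Theorem 1 on the scalar parameters except $\rho_{k+1}-\rho_k\to0$. The letters $K,c$ denote positive constants that may change from line to line. They depend only on $\alpha,a,b,\varpi$, and $\{\varsigma_k\}$.

We call the problem *convex* if $\Theta(x,y)=g(y)-g(x)$ and $\Phi=\nabla f$. Here $g:C\to\mathbb R$ is convex and lower semicontinuous, and $f:H\to\mathbb R$ is convex with a $(1/\alpha)$-Lipschitz gradient. Then $EP=\operatorname{argmin}_C(f+g)$, and $\Phi$ is $\alpha$-inverse-strongly monotone [16]:
$$\langle\Phi x-\Phi y,x-y\rangle\ge\alpha\|\Phi x-\Phi y\|^2.$$
We call the problem *quadratic* if, in addition, $C=H$ and $f,g$ are continuous polynomials of degree at most two. In both cases $S$ is an arbitrary nonexpansive mapping.

Put
$$V_\rho=T_\rho(I-\rho\Phi),\qquad M_k=\varpi I+\lambda SV_{\rho_k},\qquad r(x)=\|x-Sx\|+\|x-V_ax\|.$$
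The *residual* $r$ vanishes exactly on $F(S)\cap EP$. A run of (2) is *normalized* if some $z\in F(S)\cap EP$ satisfies $\|x_0-z\|\le1$ and $\|u_k-z\|\le1$ for all $k$. An *unanchored run* is a sequence $x_{k+1}=M_kx_k$ with $\|x_0-z\|\le1$.

**Lemma 4** (see [1, Lemmas 4–6]). *The resolvent $T_\rho$ is single-valued and nonexpansive, and $\|T_\rho x-T_{\rho'}x\|\le\rho^{-1}|\rho-\rho'|\,\|T_\rho x-x\|$. For $0\le\rho\le2\alpha$, the mapping $I-\rho\Phi$ is nonexpansive.*

Thus $M_k$ is nonexpansive and $r$ is $4$-Lipschitz. Applying Lemma 4 to the bifunction $\Theta(y,v)+\langle\Phi x,v-y\rangle$, with $x$ fixed, gives
$$\|x-V_{\rho'}x\|\le(b/a)\|x-V_\rho x\|,\qquad\rho,\rho'\in[a,b].$$
For an unanchored run, write $y_k=V_{\rho_k}x_k$ and $d_k=x_{k+1}-x_k$. Then
$$r(x_k)\le K(\|x_k-y_k\|+\|d_k\|).\tag{4}$$
Expanding the square of a convex combination gives
$$\|x_{k+1}-x_{l+1}\|^2\le\varpi\|x_k-x_l\|^2+\lambda\|y_k-y_l\|^2-\frac\varpi\lambda\|d_k-d_l\|^2.\tag{5}$$

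**Lemma 5.** *A normalized run satisfies $\|x_k-z\|\le1$ and $\|x_{k+1}-M_kx_k\|\le2\varsigma_k$. For large $n$ and $N=\lfloor n^{\nu/2}\rfloor$, there is an unanchored run $\{x'_k\}$ with $r(x_n)\le r(x_N')+Kn^{-\nu/2}$.*

*Proof.* The mapping $(1-\varsigma_k)I-\rho_k\Phi$ is $(1-\varsigma_k)$-Lipschitz, so
$$\|x_{k+1}-z\|\le(1-\lambda\varsigma_k)\|x_k-z\|+\lambda\varsigma_k.$$
This gives the first claim. The second follows from $\|u_k-x_k\|\le2$. Now start $x'$ at $x_{n-N}$ and use the steps $\rho_{n-N},\rho_{n-N+1},\dots$. Then $\|x_n-x_N'\|\le KNn^{-\nu}$. □

For $N=2^d$, define $P,Q$ by starting from $(1,1)$ and applying
$$(P,Q)\mapsto(P+\zeta^{2^i}Q,\;P-\zeta^{2^i}Q),\qquad i=0,\dots,d-1.$$
These are the polynomials of [13, 14]. Each has degree $N-1$ and all coefficients $\pm1$. Set
$$\Psi_N(\zeta)=\frac1{2\sqrt N}\begin{pmatrix}1\\\zeta\end{pmatrix}\begin{pmatrix}P(\zeta)&Q(\zeta)\end{pmatrix}\begin{pmatrix}\zeta^{N+1}&0\\0&\zeta\end{pmatrix}.\tag{6}$$
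By the recursion, $\Psi_N$ is a product of two kinds of factors. The constant factors are $2^{-1/2}(1,1)^{\mathsf T}$, $2^{-1/2}(1,1)$, and $d$ orthogonal matrices. The other factors are diagonal matrices of powers of $\zeta$.

A *register* of length $h$ has contents $(v_1,\dots,v_h)\in\mathbb R^h$ and output $v_h$. Feeding it a number $q$ changes the contents to $(q,v_1,\dots,v_{h-1})$. The *network* of $\Psi_N(\zeta^\ell)$ consists of its factors connected in series from right to left, with each entry $\zeta^h$, $h\ge1$, replaced by a register of length $h$.

**Lemma 6.**

(i) *On the closed unit disc, $\|\Psi_N(\zeta)\|\le|\zeta|$ and $\Psi_N$ is $(2N+1)$-Lipschitz.*

(ii) *The output $p\in\mathbb R^2$ of the network is a linear function of its contents $v$. Feeding it $q\in\mathbb R^2$ gives new contents $v^+$, linear in $(v,q)$, with*
$$\|p\|^2+\|v^+\|^2\le\|q\|^2+\|v\|^2.$$

*Proof.* All factors have norm at most $1$, and the rightmost has norm $|\zeta|$. Their Lipschitz constants add up to $1+(N-1)+(N+1)$. This proves (i). Both coordinates of $q$ enter registers, so $p$ depends only on $v$. The inequality in (ii) holds for each factor separately and telescopes. □

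## 3. Main Results

**Theorem 7.** *Assume (A1)–(A3), and define $\beta$ by (3).*

(i) *Every normalized run of (2) on a quadratic problem satisfies*
$$r(x_n)\le K(\log n)^{-\beta},\qquad n\ge2.$$

(ii) *For every $\delta>0$ there is $c_\delta>0$ with the following property. For all large $n$, there exist a finite-dimensional space $H=C$, a linear nonexpansive $S$, an orthogonal projection $\Pi$, a unit vector $u$, and steps $\rho_k\in[a,b]$ with $|\rho_{k+1}-\rho_k|\le\delta$, such that the run with $\Theta=0$, $\Phi=\Pi/\alpha$, and $x_0=u_k=u$ satisfies*
$$r(x_n)\ge c_\delta(\log n)^{-\beta}.$$
*These steps equal $a$ for $k\le n/2$ and for all large $k$. The inequality persists if the steps with $k<\sqrt n$ are replaced by arbitrary numbers in $[a,b]$.*

The proof is arranged in six conclusions. The first two show that passing from a time scale to its square root reduces the amplitude by a factor of about $\eta$ or better. The other four construct a problem in which this factor is attained about $\log_2\log n$ times in succession.

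**Conclusion 1.** Take $z=0$, and let $x_0,\dots,x_n$ be an unanchored run on a quadratic problem. It can be extended to an infinite sequence, and vectors $p_k,q_k$ can be chosen, so that for all $k,l$,
$$\|x_{k+1}-x_{l+1}\|^2\le\|x_k-x_l\|^2-\|p_k-p_l\|^2+\|q_k-q_l\|^2,\tag{7}$$
$$\|q_k\|\le\eta\|p_k\|,\qquad\|x_{k+1}\|^2\le\|x_k\|^2-(1-\eta^2)\|p_k\|^2.\tag{8}$$
Moreover, $r(x_k)+\|d_k\|\le K\|p_k\|$ for $k<n$, and $q_k=0$ for $k\ge n$.

*Proof.* Let $A_1,A_2$ be the Hessians of $f,g$, so that $0\le A_1\le I/\alpha$ and $A_2\ge0$. Since $V_\rho$ is affine and fixes $0$,
$$V_\rho=(I+\rho A_2)^{-1}(I-\rho A_1).$$
Each of these two factors $x\mapsto y$ is described by $x-y=Y_\rho(x+y)$, where
$$Y_\rho=\rho A_1(2I-\rho A_1)^{-1}\quad\text{or}\quad Y_\rho=\rho A_2(2I+\rho A_2)^{-1}.$$
For $t$ in the relevant spectrum, $\rho/(2\mp\rho t)$ increases with $\rho$. The ratio of its values at $b$ and $a$ is at most $\kappa$ in the first case and at most $b/a\le\kappa$ in the second.

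Put $Y=(Y_aY_b)^{1/2}$. The functional calculus gives $Y_\rho=B_\rho Y$, where $B_\rho$ commutes with $Y$ and $\kappa^{-1/2}I\le B_\rho\le\kappa^{1/2}I$. Define
$$p=\tfrac12(I+B_\rho)Y^{1/2}(x+y),\qquad q=\tfrac12(I-B_\rho)Y^{1/2}(x+y).$$
Then $\|q\|\le\eta\|p\|$. Also $p+q=Y^{1/2}(x+y)$ and $Y^{1/2}(p-q)=x-y$. Hence, for a second pair $x'\mapsto y'$ with any step $\rho'\in[a,b]$,
$$\|x-x'\|^2-\|y-y'\|^2=\|p-p'\|^2-\|q-q'\|^2.\tag{9}$$
Since $\|Y_\rho\|\le K$, we also have $\|x-y\|^2\le K(\|x\|^2-\|y\|^2)\le K\|p\|^2$.

For $k\ge n$, continue the iteration with $Y$ in place of $Y_{\rho_k}$ in each factor. This means $y=(I-Y)(I+Y)^{-1}x$, with $B=I$ and $q=0$. Both (5) and (9) remain valid.

Let $p^{(1)},q^{(1)}$ and $p^{(2)},q^{(2)}$ belong to the two factors at step $k$, and set
$$p_k=\big(\sqrt\lambda\,p^{(1)},\sqrt\lambda\,p^{(2)},\sqrt{\varpi/\lambda}\,d_k\big),\qquad q_k=\sqrt\lambda\,\big(q^{(1)},q^{(2)}\big).$$
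Now (5) and (9) give (7). The same comparison with the zero sequence gives (8), and (4) bounds the residual. □

**Conclusion 2.** Put $E(\tau)=\sum_{k=n-\tau}^{n-1}\|p_k\|^2$. For integers $\tau\ge1$ and $h\ge2$ with $h^5\tau^2\le n$,
$$E(\tau)\le(\eta^2+Kh^{-1/2})\,E(h^5\tau^2).\tag{10}$$
Consequently, Theorem 7(i) holds.

*Proof.* Write $W=h^2\tau$ and $E=E(hW^2)$. The variance of a sequence $v$ on the window $[t,t+W)$ is
$$\mathcal V_t(v)=\frac1{2W^2}\sum_{k,l=t}^{t+W-1}\|v_k-v_l\|^2=\min_{\bar v}\frac1W\sum_{k=t}^{t+W-1}\|v_k-\bar v\|^2.$$
Averaging (7) yields
$$\mathcal V_{t+1}(x)\le\mathcal V_t(x)-\mathcal V_t(p)+\mathcal V_t(q).$$

Cut $[n-hW^2,n)$ into $hW$ blocks of length $W$. On one block $[s,s+W)$, the sum of $\|p_k\|^2$ is at most $E/(hW)$. Therefore
$$\mathcal V_s(x)\le W\sum_{k=s}^{s+W-1}\|d_k\|^2\le KE/h.$$
Summing over $t\ge s$ and using $q_k=0$ for $k\ge n$, we obtain
$$\sum_{t\ge s}\mathcal V_t(p)\le\frac{KE}h+\sum_{k\ge s}\|q_k\|^2\le\Big(\eta^2+\frac Kh\Big)E.\tag{11}$$

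For $n-W\le t\le n-h\tau$, we have $t\ge s$, and the window contains $[n-h\tau,n)$. Keep only the terms from this subinterval, and put $E'=E(h\tau)-E(\tau)$. By Cauchy–Schwarz,
$$\begin{aligned}W\mathcal V_t(p)&\ge E(h\tau)-\frac1{h\tau}\Big\|\sum_{k=n-h\tau}^{n-1}p_k\Big\|^2\\&\ge E(\tau)+E'-\Big(\sqrt{E(\tau)/h}+\sqrt{E'}\Big)^2\ \ge\ E(\tau)-2h^{-1/2}E.\end{aligned}$$
There are more than $(1-1/h)W$ such $t$. So the left side of (11) is at least $E(\tau)-3h^{-1/2}E$, which proves (10).

Let $\tau_0=1$ and $\tau_j=4^{5j}\tau_{j-1}^2$, so that $\log_2\tau_j\le20\cdot2^j$. By (8), $E(n)\le(1-\eta^2)^{-1}$. Whenever $\tau_m\le n$, applying (10) with $h=4^j$ gives
$$r(x_{n-1})^2\le KE(1)\le K\prod_{j=1}^m(\eta^2+K2^{-j})\le K\eta^{2m}.$$
We can take $m\ge\log_2\log n-K$. This proves the bound for unanchored runs, and Lemma 5 transfers it to (2). □

We now construct the problem in Theorem 7(ii). An integer $J\ge1$ will be chosen in terms of $\delta$, and $n$ is large in terms of $J$. The constants $K,c$ do not depend on $J$ or $\delta$.

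*Scales.* Let $w$ be the largest power of $2$ not exceeding $n^\nu/16$. Let $m\ge1$ be the least index with $2^{2^m+m+J}\ge w$. Put
$$w_j=2^{2^j+j+J}\ \ (0\le j<m),\qquad w_m=w,\qquad L=8w.$$
For $1\le j\le m$, put $N_j=w_j/w_{j-1}$ and $\ell_j=\lceil\lambda w_{j-1}\rceil$. Each $N_j\ge2$ is a power of $2$, and $2^{m-1}\le\log_2n$. We have
$$N_j/w_{j-1}\le2^{2-j-J},\qquad\eta^m\ge c(\log n)^{-\beta}.\tag{12}$$

*Centering.* Put $t(\rho)=1-\rho/\alpha$ and $\mathcal Y(t)=(1-t)/(1+t)$. Then $\mathcal Y(t(b))/\mathcal Y(t(a))=\kappa$. Choose $\mu\in(-1,1)$ with $\mathcal Y(\mu)^2=\mathcal Y(t(a))\mathcal Y(t(b))$, and set
$$\sigma=\sqrt{1-\mu^2},\qquad\Gamma(\rho)=\frac{t(\rho)-\mu}{1-\mu t(\rho)}.$$
Since $\mathcal Y(\Gamma(\rho))=\mathcal Y(t(\rho))/\mathcal Y(\mu)$, the function $\Gamma$ decreases from $\Gamma(a)=\eta$ to $\Gamma(b)=-\eta$.

*Operators.* A point of the Euclidean space $H$ consists of:

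- vectors $\xi^0,\dots,\xi^m\in\mathbb R^2$, called *ports*;
- the contents of the networks of $\Psi_{N_j}(\zeta^{\ell_j})$, for $1\le j\le m$;
- the contents of a *source register* of length $L$.

Let $\Pi$ be the projection onto the ports. Then $V_\rho$ multiplies the ports by $t(\rho)$ and leaves the other coordinates unchanged.

From now on $p^{j-1}$ denotes the output of network $j$, and $p^m=(\text{output of the source},0)$. The mapping $S$ does the following simultaneously:

- it replaces each $\xi^j$ by $\mu\xi^j+\sigma p^j$;
- it feeds $\sigma\xi^j-\mu p^j$ to network $j$, for $1\le j\le m$;
- it feeds $0$ to the source.

We have $\|\mu\xi+\sigma p\|^2+\|\sigma\xi-\mu p\|^2=\|\xi\|^2+\|p\|^2$. Adding these identities to the inequalities of Lemma 6(ii) and to the corresponding identity for the source shows that $\|S\|\le1$.

Let $u$ have the entry $L^{-1/2}$ in every cell of the source and $0$ elsewhere. Then $\|u\|=1$ and $r(u)=\sqrt{2/L}$. The run is normalized, with $z=0$.

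*Signals.* On square-summable sequences indexed by $\mathbb Z$, let $(Dv)_k=v_{k-1}$ and $Z=\lambda D(I-\varpi D)^{-1}$. Thus $\xi=Zv$ means $\xi_{k+1}=\varpi\xi_k+\lambda v_k$. Norms of sequences are $\ell^2$ norms. The Fourier multiplier of $Z$ is $\zeta(\theta)=\lambda/(e^{i\theta}-\varpi)$. For $|\theta|\le\pi$ it satisfies
$$|\zeta(\theta)|^2\le(1+c\theta^2)^{-1},\qquad|\zeta(\theta)-e^{-i\theta/\lambda}|\le K\theta^2.\tag{13}$$

Given steps $\rho_k\in[a,b]$, $k\in\mathbb Z$, let $t$ denote multiplication by $t_k=t(\rho_k)$. Under the mappings $M_k$, the ports and networks evolve according to
$$\xi^j=Z(\mu t\xi^j+\sigma p^j),\qquad q^j=\sigma t\xi^j-\mu p^j,\qquad p^{j-1}=\Psi_{N_j}(Z^{\ell_j})q^j,\tag{14}$$
where the last equation holds for $j\ge1$.

As $\|Z\|\le1$ and $|\mu|<1$, each input $p^m\in\ell^2$ determines a unique solution in $\ell^2$. It depends linearly and causally on $p^m$. Also $\|t\xi^j\|\le\|\mu t\xi^j+\sigma p^j\|$, so
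$$\|\xi^j\|\le K\|p^j\|,\qquad\|p^{j-1}\|\le\|q^j\|\le\|p^j\|.\tag{15}$$

**Conclusion 3.** There is a scalar sequence $\chi$, independent of the steps, with
$$\|\chi\|\le K,\qquad\|(I-D)\chi\|\le2L^{-1/2},\qquad\chi_k\ge cL^{-1/2}\quad(n-L/2\le k<n),\tag{16}$$
such that the solution of (14) with $p^m=(\chi,0)$ satisfies
$$r(x_n)\ge c\|p^0_n\|-Kn^{-c}.\tag{17}$$
This remains true if (2) uses other steps in $[a,b]$ for $k<\sqrt n$.

*Proof.* Put $k_0=\lceil\sqrt n\rceil$ and
$$\pi_k=\prod_{i=k}^{n-1}(1-\lambda\varsigma_i),\qquad\omega_k=\pi_{k+1}-\pi_k=\lambda\varsigma_k\pi_{k+1}.$$
Sums over $k$ in this proof range over $k_0\le k<n$. We have $\sum\omega_k\le1$, and (A2) gives $\pi_{k_0}\le Kn^{-c}$.

By (8) and Lemma 5,
$$\|x_{k+1}\|^2\le(1-\lambda\varsigma_k)\|x_k\|^2-c\,r(x_k)^2+K\varsigma_k.$$
Multiplying by $\pi_{k+1}$ and summing gives $\sum\pi_{k+1}r(x_k)^2\le K$. Cauchy–Schwarz then yields $\sum\omega_kr(x_k)\le Kn^{-\nu/4}$.

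By linearity, $x_{k+1}=M_kx_k+\lambda\varsigma_kST_{\rho_k}(u-x_k)$. Both $ST_{\rho_k}$ and $M_k$ move a vector $v$ by at most $Kr(v)$, and $r$ is a seminorm. Thus
$$\|x_{k+1}-(1-\lambda\varsigma_k)M_kx_k-\lambda\varsigma_kM_ku\|\le K\varsigma_k\big(r(x_k)+r(u)\big).$$
Iterating from $k_0$, we get
$$\|x_n-\hat x\|\le Kn^{-c},\qquad\hat x=\sum\omega_kM_{n-1}\cdots M_ku.\tag{18}$$
The only fact used about the earlier iterates is $\|x_{k_0}\|\le1$.

After $i\ge0$ unanchored steps from $u$, the output of the source is
$$v_i=L^{-1/2}\Pr\{\mathrm{Bin}(i,\lambda)<L\}.$$
This sequence is nonincreasing for $i\ge0$, equals $L^{-1/2}$ for $0\le i<L$, and has sum $L^{1/2}/\lambda$. Put $v_i=0$ for $i<0$. Then $\|v\|^2\le1/\lambda$ and $\|(I-D)v\|\le2L^{-1/2}$.

Take $\chi=\sum\omega_kD^kv$. The first two claims in (16) follow. The third holds because $\omega_k\ge cn^{-\nu}$ for $n-L\le k\le n-L/2$.

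By superposition, the output of network $1$ at the point $\hat x$ is $p_n^0$. Let $\xi$ be port $0$ of $\hat x$. Port $0$ of $\hat x-V_a\hat x$ is $(1-t(a))\xi$, and port $0$ of $S\hat x-\hat x$ is $(\mu-1)\xi+\sigma p_n^0$. Hence $r(\hat x)\ge c\|p_n^0\|$, and (18) gives (17). □

**Conclusion 4.** For any steps in $[a,b]$ and the input $p^m=(\chi,0)$, we have $\|p^j\|\le K\eta^{m-j}$ for $0\le j\le m$.

*Proof.* Consider one port, omit its index, and put $y=t\xi$. From (14), $\sigma y=q+\mu p$ and $\sigma\xi=Z(p+\mu q)$. Hence
$$\begin{aligned}\sigma(y-\mu\xi)&=(I-\mu^2Z)q+\mu(I-Z)p,\\\sigma(\xi-\mu y)&=\sigma^2p-\mu(I-Z)q-(I-Z)p.\end{aligned}$$
Since $|\Gamma|\le\eta$, we have $\|y-\mu\xi\|\le\eta\|\xi-\mu y\|$. Square this inequality, and use $\|q\|\le\|p\|$ and $\|(I-Z)^*p\|=\|(I-Z)p\|$. The result is
$$\|(I-\mu^2Z)q\|^2-\mu^2\|(I-Z)q\|^2\le\eta^2\sigma^4\|p\|^2+K\|p\|\,\|(I-Z)p\|.$$
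The left side equals $\sigma^2(\|q\|^2-\mu^2\|Zq\|^2)$, which is at least $\sigma^4\|q\|^2$. Therefore
$$\|q\|^2\le\eta^2\|p\|^2+K\|p\|\,\|(I-Z)p\|.\tag{19}$$

By Lemma 6(i) and (13),
$$\|(I-Z)p^{j-1}\|\le\sup_\theta\big(|1-\zeta(\theta)|\,|\zeta(\theta)|^{\ell_j}\big)\|q^j\|\le K\ell_j^{-1/2}\|q^j\|\le K2^{-j/2}\|q^j\|.$$
Together with (15) and (19), this gives $\|q^{j-1}\|^2\le(\eta^2+K2^{-j/2})\|q^j\|^2$. Multiply these inequalities and use (15) and $\|\chi\|\le K$. □

**Conclusion 5.** For a suitable $J$, there are steps with $|\rho_{k+1}-\rho_k|\le\delta$, equal to $a$ for $k<n-L/2$ and for all large $k$, such that
$$\max_{n-2w_0\le k<n}\|p_k^0\|\ge c\,w_0^{-1/2}\eta^m.$$

*Proof.* Put $s_0=n-2w_0$ and $s_j=s_{j-1}-2w_j$. Then $s_m\ge n-L/2$. Define unit vectors $\phi_j\in\ell^2(\mathbb Z;\mathbb R^2)$ by
$$\phi_j=(2w_j)^{-1/2}\big(\mathbf 1_{[s_j,s_j+w_j)},\ \mathbf 1_{[s_j+w_j,s_j+2w_j)}\big).$$
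For $j\ge1$, set $\psi_j=\Psi_{N_j}(D^{w_{j-1}})^*\phi_{j-1}$. With $U=D^{-w_{j-1}}$, formula (6) gives
$$\psi_j=(2w_j)^{-1/2}\big(U^{N_j+1}P(U),\ UQ(U)\big)\mathbf 1_{[s_{j-1},s_{j-1}+w_{j-1})}.$$
Thus $\psi_j(k)=\epsilon_k\phi_j(k)$. Here the signs $\epsilon_k=\pm1$ are constant on each of the $2N_j$ consecutive blocks of length $w_{j-1}$ that make up $[s_j,s_{j-1})$.

The intervals $[s_j,s_{j-1})$ are disjoint, so the signs are consistently defined. Put $\epsilon_k=1$ outside their union. Let the target at time $k$ be $a$ if $\epsilon_k=1$, and $b$ otherwise. Set $\rho_k=a$ for $k<s_m$. Afterwards, let $\rho_k$ be the point of $[\rho_{k-1}-\delta,\rho_{k-1}+\delta]$ nearest to the target. Then $\Gamma(\rho_k)=\eta\epsilon_k$, except for at most $R=\lceil(b-a)/\delta\rceil$ indices in each block.

We first estimate the error made by a network. Abbreviate $N=N_j$ and $W=w_{j-1}$, so that $N\le W$. Lemma 6(i) and (13) give
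$$\big\|\Psi_N(\zeta(\theta)^{\ell_j})-\Psi_N(e^{-iW\theta})\big\|\le\min\{2,\ KN(W\theta^2+|\theta|)\}.$$
The Fourier transform of $\phi_{j-1}$ has squared norm at most $\pi^2/(W\theta^2)$. Apply Parseval's identity and split the integral at $\theta_0=(NW)^{-1/2}$:
$$\|\Psi_N(Z^{\ell_j})^*\phi_{j-1}-\psi_j\|^2\le\frac KW\Big(N^2W^2\theta_0^3+N^2\theta_0+\frac1{\theta_0}\Big)\le K\sqrt{N/W}.\tag{20}$$

Next we estimate the error made by a port. The first equation of (14) reads
$$\xi^j_{k+1}-\xi^j_k=\lambda\big(\sigma p^j_k-(1-\mu t_k)\xi^j_k\big).$$
Substitution in the second equation gives
$$q^j_k=\Gamma(\rho_k)p^j_k-\gamma_k(\xi^j_{k+1}-\xi^j_k),\qquad\gamma_k=\frac{\sigma t_k}{\lambda(1-\mu t_k)}.$$
Each of the sequences $\Gamma(\rho)\psi_j-\eta\phi_j$ and $(I-D)(\gamma\psi_j)$ has at most $KRN$ nonzero terms, of size at most $K(NW)^{-1/2}$. Summation by parts and (15) yield
$$|\langle q^j,\psi_j\rangle-\eta\langle p^j,\phi_j\rangle|\le K\sqrt{R/W}\,\|p^j\|.\tag{21}$$

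Combining (12), (20), (21), and Conclusion 4, we obtain
$$|\langle p^{j-1},\phi_{j-1}\rangle-\eta\langle p^j,\phi_j\rangle|\le K\sqrt R\,2^{-(j+J)/4}\eta^{m-j}.$$
By (16), $\langle p^m,\phi_m\rangle\ge c$. Iterating from $j=m$ down to $j=1$ gives
$$\langle p^0,\phi_0\rangle\ge\eta^m\big(c-K\sqrt R\,2^{-J/4}\big).$$
Choose $J$ so that the bracket is at least $c/2$. The claim follows because $\phi_0$ is a unit vector supported on $[n-2w_0,n)$. □

**Conclusion 6.** Theorem 7(ii) holds.

*Proof.* Let the maximum in Conclusion 5 be attained at $n-h$, where $h\le2w_0$. Delay both the steps and the input $\chi$ by $h$. This delays the solution of (14) by $h$ and moves that value to time $n$.

Now restore the input $\chi$, keeping the delayed steps. By (15) and (16), $p^0$ changes by at most $4w_0L^{-1/2}$. For the delayed steps, (17) therefore gives
$$r(x_n)\ge cw_0^{-1/2}\eta^m-Kw_0n^{-c}.$$
Since $w_0$ does not depend on $n$, the result follows from (12). Theorem 7 is proved. □

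The next corollary applies the lower bound to a single run covered by Theorem 1.

**Corollary 8.** *Fix $\varpi$, $\{\varsigma_k\}$, and $[a,b]$ as in (A1)–(A3), and let $\Lambda_n\to\infty$ arbitrarily slowly. There are a quadratic problem on $\ell^2$ with linear $S$, and a normalized run with a constant anchor and steps in $[a,b]$, such that all hypotheses of Theorem 1 hold and*
$$\limsup_{n\to\infty}\Lambda_n(\log n)^\beta\,r(x_n)=\infty.$$

*Proof.* Apply Theorem 7(ii) successively with $\delta=1/i$ and $n=n_i$. Choose $n_i$ so large that $2^{-i}c_{1/i}\Lambda_{n_i}\ge i$, and that all earlier step sequences equal $a$ from time $\sqrt{n_i}$ on. Also require $\sqrt{n_i}>n_{i-1}$.

Use the $i$th step sequence on $[\sqrt{n_i},\sqrt{n_{i+1}})$, and the step $a$ before $\sqrt{n_1}$. Then $\rho_{k+1}-\rho_k\to0$. Take the orthogonal sum of the problems, with $x_0=u=\sum_i2^{-i}u^{(i)}$. By linearity, the $i$th component of $x_{n_i}$ has residual at least $2^{-i}c_{1/i}(\log n_i)^{-\beta}$. □

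**Corollary 9.** *Assume (A1)–(A3). The supremum of $r(x_n)$ over normalized runs on quadratic problems with $\Phi=0$ is $(\log n)^{-\beta_0+o(1)}$, where*
$$\beta_0=\log_2\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$

*Proof.* Only the factor with $A_2$ occurs in Conclusion 1, so the upper bound holds with $\kappa=b/a$.

For the lower bound, fix $\varepsilon>0$ and take $g(x)=\frac\varepsilon2\|\Pi x\|^2$. Then $T_\rho=V_\rho$ multiplies the ports by $t(\rho)=(1+\varepsilon\rho)^{-1}$. Conclusions 3–6 apply, with constants depending on $\varepsilon$ and with $\kappa$ replaced by
$$\frac{\mathcal Y(t(b))}{\mathcal Y(t(a))}=\frac{b(2+\varepsilon a)}{a(2+\varepsilon b)}.$$
Let $\varepsilon\downarrow0$. □

A logarithmic rate also holds for constrained and nonsmooth objectives.

**Theorem 10.** *Assume (A1)–(A3). There is $\beta'\in(0,\beta]$, depending only on $\alpha,a,b,\varpi$, such that every normalized run on a convex problem satisfies*
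$$r(x_n)\le K(\log n)^{-\beta'},\qquad n\ge2.$$

*Proof.* By Lemma 5, it suffices to treat unanchored runs. Moving an affine function between $f$ and $g$ does not change $V_\rho$. So we may assume that $\nabla f(z)=0$ and $f(z)=g(z)=0$. Then $f\ge0$ on $H$ and $g\ge0$ on $C$. With $G=f+g$, we have $\|\nabla f(v)\|^2\le2G(v)/\alpha$ for $v\in C$.

Let $y=V_\rho x$, $e=x-y$, and $v\in C$. By the definition of the resolvent,
$$\langle e,v-y\rangle\le\rho\big(g(v)-g(y)+\langle\nabla f(x),v-y\rangle\big).$$
Convexity and the descent lemma bound the last inner product by $f(v)-f(y)+\|e\|^2/(2\alpha)$. Inverse strong monotonicity bounds it by $\langle\nabla f(v),v-y\rangle+\|e\|^2/(4\alpha)$. Hence
$$2\langle e,v-y\rangle\le2bG(v)-2aG(y)+\frac b\alpha\|e\|^2,\tag{22}$$
$$2\langle e,v-y\rangle\le2bG(v)+K\sqrt{G(v)}\,\|v-y\|+\frac b{2\alpha}\|e\|^2.$$
Since $b<2\alpha$, a convex combination with a small weight on (22) gives
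$$2\langle e,v-y\rangle\le(1-c)\|e\|^2-cG(y)+K\big(G(v)+\sqrt{G(v)}\,\|v-y\|\big).\tag{23}$$

Put $e_k=x_k-y_k$, $\Delta_{k,l}=\|x_k-x_l\|^2$, and $E_k=G(y_k)+\|e_k\|^2+\|d_k\|^2$. We have
$$\|y_k-y_l\|^2=\Delta_{k,l}-\|e_k-e_l\|^2+2\langle e_k,y_l-y_k\rangle+2\langle e_l,y_k-y_l\rangle.$$
Insert this in (5). Using (22) for both inner products, we get
$$\Delta_{k+1,l+1}\le\Delta_{k,l}+K(E_k+E_l).\tag{24}$$
Using (23) for the first inner product and (22) for the second, we get, for every $\tau\ge1$,
$$\begin{aligned}\Delta_{k+1,l+1}&\le\Delta_{k,l}-cE_k+K\big(E_l+\sqrt{E_kE_l}+\sqrt{E_l\Delta_{k,l}}\big)\\&\le(1+1/\tau)\Delta_{k,l}-\tfrac c2E_k+K\tau E_l.\end{aligned}\tag{25}$$
The first line also applies when the second sequence is constantly $z$. This gives $\sum_kE_k\le K$.

Now write $E(\tau)=\sum_{k=n-\tau}^{n-1}E_k$. For $2\tau^4\le n$, put $X=E(2\tau^4)-E(\tau)$. There is $h\in\{\tau,2\tau,\dots,\tau^2\}$ with
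$$\sum_{k=n-\tau}^{n-1}E_{k-h}\le X/\tau.$$
Among the $h$ blocks of length $h$ immediately preceding $n-\tau$, some block $[s-h,s)$ has $\sum E_k\le X/h$. By Cauchy–Schwarz, $\Delta_{s,s-h}\le X$. Then (24) gives $\Delta_{n-\tau,n-\tau-h}\le KX$.

Iterate (25) with $l=k-h$ over the last $\tau$ steps. As $(1+1/\tau)^\tau<3$, we obtain $E(\tau)\le KX$, that is,
$$E(\tau)\le\frac K{K+1}E(2\tau^4).$$
Starting from $\tau=1$, this can be applied $\lfloor\log_4\log_2n\rfloor$ times. Together with (4), it gives the claimed bound for some $\beta'>0$. Theorem 7(ii) forces $\beta'\le\beta$. □

*Remark 11.* For a quadratic problem and a constant step, (10) holds with $\eta=0$. Taking $\tau=1$ then gives a rate that is a power of $n$. So the logarithm is caused by the variation of the steps.

The slow rate concerns the iterate at a prescribed time. By (8) and Lemma 5, the smallest residual among $x_n,\dots,x_{2n}$ is still $O(n^{-\nu/2})$ on quadratic problems.

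We have not determined the best exponent in Theorem 10. Our upper bounds do not cover general monotone bifunctions or variable relaxation parameters.
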